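# No False Local Minima in Sufficient-Order Identification of MIMO Wiener Systems With Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The expected prediction-error criterion is studied for a multi-input and multi-output (MIMO) Wiener system with an arbitrary square-integrable nonlinearity. The input is Gaussian, of full rank, and has a rational spectrum. The linear part of the model is stable and controllable, and its nonlinearity is fitted freely. It is proved that every local minimum is global whenever the model has at least as many states as the joint model of the input and the plant, and at least as many internal signals as the plant. This holds for least squares and for the likelihood of quantized outputs. Conversely, for white inputs with two or more i.i.d. components having a density and sub-Gaussian tails, only the Gaussian law has this property. For white Gaussian input, a polynomially bounded nonlinearity, and i.i.d. output noise, a stochastic gradient algorithm with vanishing dither is shown to be strongly consistent from every initial value, up to a change of internal coordinates.**

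***Index Terms*—Local minima, MIMO Wiener system, prediction-error method, stochastic approximation, strong consistency.**

## I. Introduction

A Wiener system passes the output of a linear filter through a static nonlinearity. With enough internal signals, such systems approximate every time-invariant operator with fading memory [2], so their identification is a basic nonlinear problem.

For MIMO Wiener systems with Gaussian input, the linear subsystem is recovered from input-output correlations in [1] and [3]. The recursive estimates of [1] are strongly consistent without invertibility of the nonlinearity $f$, provided that the matrix $Ef(v)v^T$ is nonsingular. In practice one usually minimizes a prediction-error or likelihood criterion by local search [4], [5]. This criterion is not convex, and the question is whether the search can be trapped at a wrong model.

For linear systems the question has a long history. Under white input and sufficient order, the output-error criterion has no false minima; see [7] for the scalar case and [8] for the multivariable case. Under colored input it may have them [6]. For linear-quadratic problems, stationary points are shown to be optimal in [9] when they are minimal, and in [10] when the cross-covariance of the two states has full rank. Convergence of stochastic gradient descent is proved in [11] under a passivity-type condition or with over-parameterization. Estimation of a Kalman gain is treated in [12].

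The closest nonlinear results have no unknown poles. Unimodality is proved in [13] for finite impulse response Wiener systems with polynomial nonlinearities and i.i.d. Gaussian input. In [14], static Gaussian multi-index models are shown to have no false minima when the link function is fitted, although they may have them when it is fixed. In these problems the internal signals can be rotated directly toward the true ones. With unknown poles, such a rotation leaves the set of models of the given order.

This paper settles the question for Gaussian inputs and models of sufficient order.

1. Among stable and controllable models with a freely fitted nonlinearity, every local minimizer gives the best causal predictor (Theorem 1). The function $f$ need only be square integrable. Colored input of unknown rational spectrum, Gaussian process noise, and Gaussian input errors are allowed, if their states are counted in the order.
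2. This fails for every non-Gaussian white input with two or more i.i.d. components having a density and sub-Gaussian tails (Theorem 2).
3. Under the input, noise, and growth conditions of [1], but with no condition on $Ef(v)v^T$, a dithered gradient recursion identifies the system from any initial value (Theorems 3 and 4). No convergence rate is claimed.

The proof of Theorem 1 uses no derivatives. We construct a small change of the filter such that the old internal signal is distributed as the new one plus independent noise. By Blackwell's comparison principle [15], this change cannot worsen the fit for any nonlinearity. At a local minimum it must be useless, and this forces the model to be exact. The role of a full-rank cross-covariance was recognized for linear problems in [10]. Here the rank condition is removed rather than assumed.

Section II describes the system and the criterion, and Section III gives the algorithms. Local minima are analyzed in Section IV, and consistency is proved in Section V. Examples and concluding remarks follow in Sections VI and VII. One technical lemma is proved in the Appendix.

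## II. System: Criterion and Its Probabilistic Properties

Consider the stationary system

$$\xi_{k+1}=A_*\xi_k+B_*w_k,\qquad u_k=H_*\xi_k+D_*w_k,$$
$$v_k^*=C_*\xi_k,\qquad z_k=f(v_k^*)+\varepsilon_k, \tag{1}$$

where $\xi_k\in\mathbb R^{N_*}$ and $v_k^*\in\mathbb R^{n_*}$. Only the input $u_k\in\mathbb R^m$ and the output $z_k\in\mathbb R^l$ are observed. The vector $\xi_k$ collects the states of the linear subsystem and of the filters that color the input and any Gaussian disturbances. The setting of [1] is the case $u_k=w_k$.

The model is

$$x_{k+1}=Ax_k+Bu_k,\qquad v_k=Cx_k,\qquad \hat z_k=g(v_k), \tag{2}$$

with $x_k\in\mathbb R^N$ and $v_k\in\mathbb R^n$. Let $\Theta$ be the open set of $\theta=(A,B,C)$ such that $A$ is stable, $(A,B)$ is controllable, and $C$ has full row rank. Write $\mathcal U_k=\sigma(u_i,\ i<k)$. Norms are Euclidean or Frobenius unless indicated, and $c$ denotes positive constants that may vary. We use the following conditions.

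**H1:** $\{w_k\}$ is i.i.d. standard Gaussian, $A_*$ is stable, and the innovation $e_k=u_k-E[u_k|\mathcal U_k]$ has nonsingular covariance.

**H2:** $f$ is Borel measurable, $E\|f(v_k^*)\|^2<\infty$, $E\|\varepsilon_k\|^2<\infty$, and $E[\varepsilon_k|\mathcal U_k]=0$.

**H3:** $N\ge N_*$ and $N\ge n\ge n_*$.

The best causal predictor from the input is $y_k=E[z_k|\mathcal U_k]$. Let $\psi$ be continuous and strictly convex on a closed convex set containing its values, with $E|\psi(y_k)|<\infty$. The criterion is

$$J(\theta)=E\psi(y_k)-E\psi\big(g_\theta(v_k)\big),\qquad g_\theta(v_k)\triangleq E[z_k|v_k]. \tag{3}$$

By Jensen's inequality, $J\ge0$, with equality if and only if $g_\theta(v_k)=y_k$ a.s. Up to a constant, (3) includes the following two criteria.

- If $\psi=\|\cdot\|^2$, it is $\min_gE\|z_k-g(v_k)\|^2$.
- If $z_k$ is the indicator vector of a finite-valued output and $\psi(p)=\sum_ip_i\log p_i$, it is the expected negative log-likelihood of $z_k$, minimized over $g$.

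For a function $g$ that is square integrable with respect to $\mathcal N(0,I)$, let $\mathcal I(g)$ be the subspace of vectors $e$ such that $g(\cdot+te)=g$ a.e. for all $t$. We call $\mathcal S(g)=\mathcal I(g)^\perp$ the *active subspace*. Then $g$ is a.e. a function of the projection onto $\mathcal S(g)$. With $v\sim\mathcal N(0,I)$, define

$$g^\sharp(\beta)=Eg(v+\beta)=E\big[g(v)e^{\beta^Tv-\beta^T\beta/2}\big].$$

By uniqueness of Laplace transforms, $e\in\mathcal I(g)$ if and only if $g^\sharp$ is constant along $e$.

*Lemma 1:* Assume H1 and H2 hold. Without increasing $N_*$ or $n_*$, one can redefine $\xi_k$, $f$, and the matrices so that

$$\xi_{k+1}=A_*\xi_k+B_*e_k,\quad u_k=H_*\xi_k+e_k,\quad v_k^*=C_*\xi_k,\quad y_k=f(v_k^*). \tag{4}$$

Here $\xi_k$ has nonsingular covariance and lies in the closed linear span of $\{u_i,\ i<k\}$, $v_k^*\sim\mathcal N(0,I)$, and $\mathcal I(f)=\{0\}$.

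*Proof:* The vector $\hat\xi_k=E[\xi_k|\mathcal U_k]$ satisfies $u_k=H_*\hat\xi_k+e_k$ and $\hat\xi_{k+1}=A_*\hat\xi_k+E[\xi_{k+1}|e_k]$. Restrict this recursion to its reachable subspace. Since $v_k^*-C_*\hat\xi_k$ is independent of $\mathcal U_k$, the predictor $y_k$ is a function of $C_*\hat\xi_k$. Whiten this vector on the range of its covariance and keep only the active coordinates. ■

From now on the system is in the form (4), and we omit the trivial case $n_*=0$.

By H1, both $x_k$ and $v_k$ have nonsingular covariance when $\theta\in\Theta$. Linear changes of their coordinates are homeomorphisms of $\Theta$ that preserve $J$. Hence any given $\theta$ may be taken *normalized*, meaning $Ex_kx_k^T=I$ and $CC^T=I$. Define

$$X=Ex_k\xi_k^T,\qquad Z=XC_*^T,\qquad M=CZ=Ev_kv_k^{*T}.$$

With $\Gamma=Eu_k\xi_{k+1}^T$, the matrix $X$ is the unique solution of

$$X=AXA_*^T+B\Gamma. \tag{5}$$

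*Lemma 2:* Assume H1 and H2 hold, and let $\theta$ be normalized.

1. If $\operatorname{rank}M=n_*$, then $\dim\mathcal S(g_\theta)=n_*$.
2. $J(\theta)=0$ if and only if $M^TM=I$.
3. Let the internal signal $v_k'$ of $\theta'\in\Theta$ satisfy $Ev_k'v_k^{*T}=M$ and $Ev_k'v_k'^T=I-Q$ with $Q\succeq0$. Then $J(\theta')\le J(\theta)$, and equality implies $Q\mathcal S(g_\theta)=\{0\}$.

*Proof:* Tilting the joint Gaussian law gives

$$g_\theta^\sharp(\beta)=E\big[f(v_k^*)e^{\beta^Tv_k-\beta^T\beta/2}\big]=f^\sharp(M^T\beta). \tag{6}$$

If $M^T$ is onto, then (6) and $\mathcal I(f)=\{0\}$ give $\mathcal I(g_\theta)=\ker M^T$. This proves 1).

If $J(\theta)=0$, then $f(v_k^*)=g_\theta(v_k)$. Tilting by $v_k^*$ gives $f^\sharp(\beta)=g_\theta^\sharp(M\beta)=f^\sharp(M^TM\beta)$. The powers of $M^TM$ converge to the projector onto its eigenspace for the eigenvalue one. Since $\mathcal I(f)=\{0\}$, this projector is $I$. Conversely, $M^TM=I$ gives $v_k^*=M^Tv_k$. This proves 2).

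For 3), let $\zeta\sim\mathcal N(0,Q)$ be independent of everything else. Then $(v_k^*,v_k'+\zeta)$ has the law of $(v_k^*,v_k)$, so

$$g_\theta(v_k'+\zeta)=E[y_k|v_k'+\zeta]=E[g_{\theta'}(v_k')|v_k'+\zeta].$$

Jensen's inequality gives $J(\theta')\le J(\theta)$, with equality only if $g_\theta(v_k'+\zeta)=g_{\theta'}(v_k')$ a.s. In that case, by Fubini's theorem, $g_\theta(\cdot+\zeta)=g_{\theta'}$ a.e. for almost every $\zeta\in\operatorname{range}Q$. Every vector of $\operatorname{range}Q$ is a difference of two such $\zeta$. Hence $\operatorname{range}Q\subset\mathcal I(g_\theta)$. ■

## III. Recursive Identification Algorithms

For the algorithms we add the input, noise, and growth conditions used in [1].

**H4:** $u_k=w_k$. The noise $\{\varepsilon_k\}$ is i.i.d. and independent of $\{u_k\}$, and $\|f(s)\|\le c(1+\|s\|)^c$.

### A. Estimation of the Linear Subsystem

Under H4, the normalized models belong to the compact manifold

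$$\mathcal M=\{(A,B,C):AA^T+BB^T=I,\ CC^T=I\}.$$

The group $\mathcal G=SO(N+m)\times SO(N)$ acts on $\mathcal M$ by right multiplication of $[A\ B]$ and $C$. Let $d=\dim\mathcal G$, and identify $\mathbb R^d$ with the pairs of skew-symmetric matrices through an orthonormal basis. For $\omega\in\mathbb R^d$, write $\theta e^\omega$ for the action of the matrix exponential.

We use the Mehler kernel

$$K(v,v')=(4/3)^{n/2}\exp\frac{4v^Tv'-\|v\|^2-\|v'\|^2}{6}=\sum_\alpha2^{-|\alpha|}h_\alpha(v)h_\alpha(v'), \tag{7}$$

where the $h_\alpha$ are the orthonormal Hermite polynomials.

Divide time into consecutive blocks. Block $j$ consists of two segments, each of length $L_j=\lceil\log^2(j+2)\rceil$. On each segment, run (2) from an independent $\mathcal N(0,I)$ state. Let $v(\theta),z$ and $v'(\theta),z'$ be the internal signal of the model and the observed output at the ends of the two segments. With arbitrary $\theta_1\in\mathcal M$, define

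$$G_j=\nabla_\omega\big[z^Tz'\,K\big(v(\theta_je^\omega),v'(\theta_je^\omega)\big)\big]_{\omega=0},$$
$$\theta_{j+1}=\theta_j\exp\big(a_jG_j+\sqrt{2a_jT_j}\,\eta_j\big). \tag{8}$$

The dither vectors $\eta_j$ are drawn independently and uniformly from $\{\pm1\}^d$, and

$$a_j=j^{-2/3},\qquad T_j=2^{-b\lfloor\log_2j\rfloor},\qquad 0<b<\frac1{6d+12}. \tag{9}$$

*Remark 1:* The recursion has the form used in simulated annealing [16], [17]. There, crossing barriers requires a temperature of order $1/\log j$. Here $T_j$ decays polynomially, and the dither serves only to leave flat saddle points such as those of Example 3.

### B. Nonparametric Estimation of $f(\cdot)$

Call the blocks $2^i\le j<2^{i+1}$ the $i$th *epoch*. On the first segment of each of them, run a second copy of (2) with the parameter frozen at $\theta_{2^i}$. For $|\alpha|\le\log i$, keep the running mean of $zh_\alpha(v(\theta_{2^i}))$. With $\hat g_{i,\alpha}$ denoting its value at the end of the epoch, the estimate is

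$$\hat g_i=\sum_{|\alpha|\le\log i}\hat g_{i,\alpha}h_\alpha. \tag{10}$$

## IV. Local Minima of the Criterion

Local minimizers are not required to be strict.

### A. Gaussian Inputs

For a normalized $\theta$, let $\mathcal V=C^T\mathcal S(g_\theta)\subset\mathbb R^N$, and let $\mathcal K$ be the smallest $A^T$-invariant subspace containing $\mathcal V$. The predictor depends only on the variables $q^Tx_k$ with $q\in\mathcal V$. The variables with $q\in\mathcal K$ form the part of the filter needed to generate them.

*Lemma 3:* Assume H1 and H2 hold. At a normalized local minimizer, $\mathcal V\subset\operatorname{range}Z$.

*Proof:* Let $\Pi$ be the orthogonal projector onto $\ker Z^T$, and replace $C$ by $C_t=C(I-t\Pi)$. Then

$$C_tZ=M,\qquad C_tC_t^T=I-(2t-t^2)C\Pi C^T.$$

For small $t>0$, local minimality forces equality in Lemma 2, part 3). Thus $\Pi C^T\mathcal S(g_\theta)=\{0\}$. ■

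The next lemma is the main step. It shrinks the part of the state update that is uncorrelated with the next true state.

*Lemma 4:* Assume H1 and H2 hold. At a normalized local minimizer, for every $q\in\mathcal K$ there is $p\in\mathbb R^{N_*}$ such that $q=Xp$ and

$$p^T\xi_{k+1}-q^Tx_{k+1}\ \text{ is uncorrelated with }x_k\text{ and }u_k. \tag{11}$$

*Proof:* Put $S=[A\ B]$ and $\phi_k=[x_k^T,u_k^T]^T$, so that $x_{k+1}=S\phi_k$. Define

$$W=E\phi_k\phi_k^T=\begin{pmatrix}I&XH_*^T\\H_*X^T&Eu_ku_k^T\end{pmatrix},\qquad Y=E\phi_k\xi_{k+1}^T=\begin{pmatrix}XA_*^T\\\Gamma\end{pmatrix}.$$

By H1, $W$ is positive definite. Also $SWS^T=I$ and $SY=X$. Let $\Pi$ be the orthogonal projector onto $\ker(Y^TW^{-1/2})$, and set

$$S_t=[A_t\ B_t]=SW^{1/2}(I-t\Pi)W^{-1/2},\qquad\Omega=SW^{1/2}\Pi W^{1/2}S^T.$$

Then

$$S_tY=X,\qquad S_tWS_t^T=I-(2t-t^2)\Omega. \tag{12}$$

For small $t>0$, the triple $\theta_t=(A_t,B_t,C)$ belongs to $\Theta$. The first identity in (12) says that $X$ solves (5) for $\theta_t$. So the new state has the same cross-covariance $X$ with $\xi_k$, and hence the same cross-covariance with $u_k$ and $v_k^*$.

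Let $\Sigma_t$ be the covariance of the new state. The new vector $\phi_k$ has covariance $W-\operatorname{diag}(I-\Sigma_t,0)$. By the second identity in (12),

$$\Sigma_t=I-(2t-t^2)\Omega-A_t(I-\Sigma_t)A_t^T,$$

and therefore

$$I-\Sigma_t=(2t-t^2)\sum_{i\ge0}A_t^i\Omega(A_t^T)^i\succeq0. \tag{13}$$

Lemma 2, part 3), applies with $Q=C(I-\Sigma_t)C^T$, and local minimality forces equality. By (13), $\Omega(A_t^T)^iq=0$ for all $q\in\mathcal V$ and $i\ge0$. Letting $t\to0$ gives $\Omega\mathcal K=\{0\}$.

Thus, for $q\in\mathcal K$, we have $\Pi W^{1/2}S^Tq=0$. This means that $WS^Tq=Yp$ for some $p$, which is (11). Multiplication by $S$ gives $q=Xp$. ■

*Lemma 5:* Assume H1–H3 hold. Arbitrarily near any local minimizer there is a local minimizer with the same value of $J$ for which $\operatorname{rank}X=N_*$ and $\operatorname{rank}M=n_*$.

*Proof:* Normalize the minimizer, and let $r=\dim\mathcal K$ and $s=\dim\mathcal V$. Rotate coordinates so that $\mathcal K$ and $\mathcal S(g_\theta)$ are spanned by the first $r$ and the first $s$ coordinate vectors, respectively. Then

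$$[A\ B]=\begin{pmatrix}A_{11}&0&B_1\\A_{21}&A_{22}&B_2\end{pmatrix},\qquad C=\begin{pmatrix}C_{11}&0\\C_{21}&C_{22}\end{pmatrix}.$$

Changing the second block rows leaves the first $s$ components of $v_k$ unchanged. The predictor is a function of these components, so $J$ cannot increase. Every sufficiently small change of this kind therefore gives another local minimizer with the same value.

Such a change also preserves the first $r$ rows of $X$ and the first $s$ rows of $M$. The former are linearly independent because $\mathcal K\subset\operatorname{range}X$ by Lemma 4. The latter are linearly independent because $\mathcal V\subset\operatorname{range}Z$ by Lemma 3.

A scalar filter with pole $a\in(-1,1)$ and input vector $\beta$ has cross-covariance $(I-aA_*)^{-1}\Gamma^T\beta$ with $\xi_k$. These vectors span $\mathbb R^{N_*}$. Indeed, if $p$ is orthogonal to all of them, then $p^TA_*^i\Gamma^T=0$ for all $i\ge0$. So $p^T\xi_k$ is uncorrelated with all past inputs, and $p=0$ by Lemma 1.

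Since $N\ge N_*$, some choice of $B_2$ and a stable diagonal $A_{22}$, with $A_{21}=0$, therefore makes a minor of $X$ of order $N_*$ nonzero. By (5), this minor is a rational function of $(A_{21},A_{22},B_2)$. Hence it is nonzero at points arbitrarily near the original one. Fix such a point.

Now $Z$ has rank $n_*$, and the first $s$ rows of $CZ$ are independent. Since $n\ge n_*$, an arbitrarily small change of $(C_{21},C_{22})$ gives $\operatorname{rank}CZ=n_*$. ■

***Theorem 1:*** Assume H1–H3 hold. Every local minimizer of $J$ on $\Theta$ satisfies $J(\theta)=0$. Its predictor equals $E[z_k|\mathcal U_k]$, and the signal $v_k^*$ in (4) is a constant linear function of $v_k$.

*Proof:* By Lemma 2, part 2), it suffices to prove $J(\theta)=0$. By Lemma 5, we may assume that $\theta$ is normalized and that $X$ and $M$ have full column rank. Lemma 2, part 1), gives $\dim\mathcal V=n_*$, so by Lemma 3,

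$$\mathcal V=\operatorname{range}(XC_*^T). \tag{14}$$

For $q\in\mathcal K$, the vector $p$ with $Xp=q$ is now unique. Put $\delta_k(q)=p^T\xi_k-q^Tx_k$. By (2) and (4), there are constant vectors $p'$ and $\gamma$ such that

$$\delta_{k+1}(q)=p'^T\xi_k-(A^Tq)^Tx_k+\gamma^Te_k.$$

By (11), this variable is uncorrelated with $x_k$, which gives $Xp'=A^Tq$. Since $A^Tq\in\mathcal K$, it follows that

$$\delta_{k+1}(q)=\delta_k(A^Tq)+\gamma^Te_k. \tag{15}$$

We claim that $E[\delta_k(q)u_{k-i}]=0$ for all $q\in\mathcal K$ and $i\ge1$. The case $i=1$ is (11). The induction step follows from (15), because $e_k$ is independent of the earlier inputs. But $\delta_k(q)$ lies in the closed linear span of the inputs before time $k$. Hence $\delta_k(q)=0$.

By (14), we may take $q=XC_*^T\beta$ for any $\beta$. This gives $\beta^Tv_k^*=q^Tx_k$. The right-hand side is a linear function of $v_k$, since $q\in\mathcal V\subset\operatorname{range}C^T$. Thus $y_k$ is a function of $v_k$, and $J(\theta)=0$. ■

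The theorem carries over to finite parameterizations, even when these do not contain $f$.

*Corollary 1:* Assume H1–H3 hold, and fix $\nu\ge1$. Minimize $E\|z_k-g(v_k)\|^2$ jointly over $\theta\in\Theta$ and the coefficients of a polynomial $g$ of degree at most $\nu$. Then every local minimizer is global.

*Proof:* Let $f_\nu$ be the Hermite expansion of $f$ truncated at degree $\nu$. By (6), conditioning on $v_k$ preserves the Hermite degree. So the best polynomial for a given $\theta$ is $E[f_\nu(v_k^*)|v_k]$, and its coefficients are continuous in $\theta$. At a joint local minimizer, $g$ is this polynomial by convexity. Therefore $\theta$ is a local minimizer of (3) with $\psi=\|\cdot\|^2$ and with $f$ replaced by $f_\nu$. Apply Theorem 1. ■

*Remark 2:* Theorem 1 covers the model $A(z)v_k=B(z)u_k$ of [1] when the two polynomials have a common order $\nu$, with $n\nu\ge N_*$ and $n\ge n_*$. By the Popov–Belevitch–Hautus test, condition H2 of [1] then says that the block companion realization is stable and controllable. Every nearby triple is similar to a block companion realization with nearby coefficients. Hence a local minimizer in those coefficients is a local minimizer on $\Theta$.

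### B. Non-Gaussian Inputs

***Theorem 2:*** Let $m\ge2$, and let all components of all $u_k$ be i.i.d. copies of a zero-mean variable $u$. Assume that $u$ has a density, that $Ee^{cu^2}<\infty$ for some $c>0$, and that $u$ is not Gaussian. Then there is a noise-free Wiener system with $N_*=n_*=1$ whose least-squares criterion with $N=n=1$ has a local minimizer that is not global. Every path from it to a global minimizer passes through the maximum of $J$.

*Proof:* The function $\Lambda(\tau)=Ee^{\tau u}$ is entire of order at most two. If it had no zero, Hadamard's factorization theorem would make $u$ Gaussian. So $\Lambda(\tau)=0$ for some complex $\tau\ne0$.

Let $s_1,s_2$ be the first two components of $u_{k-1}$. Take $v_k^*=s_1+s_2$ and $y_k=e^{\tau v_k^*}$, regarded as a vector in $\mathbb R^2$. Then

$$J(\theta)=E|y_k|^2-\Phi(\theta),\qquad\Phi(\theta)=E\big|E[y_k|v_k]\big|^2.$$

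Write $B=(b_1,\dots,b_m)$. If $b_1b_2=0$, then $\Phi(\theta)=0$, because $Ee^{\tau s_1}=Ee^{\tau s_2}=0$.

Let $\Phi_0(\varphi)=E|E[y_k|s_1\cos\varphi+s_2\sin\varphi]|^2$. If $(b_1,b_2)$ is a nonzero multiple of $(\cos\varphi,\sin\varphi)$, then $v_k$ is a multiple of $s_1\cos\varphi+s_2\sin\varphi$ plus a variable independent of $(s_1,s_2)$. Hence

$$\Phi(\theta)\le\Phi_0(\varphi), \tag{16}$$

with equality when $A=0$ and $b_3=\dots=b_m=0$.

The function $\Phi_0$ is continuous. To see this, let $R^2$ be the density of $(s_1,s_2)$, and put $F=e^{\tau(s_1+s_2)}R$. Then $\Phi_0(\varphi)=\int|\langle F_t,R_t\rangle|^2/\|R_t\|^2\,dt$, where $F_t,R_t\in L^2(\mathbb R)$ are the sections along the line $s_1\cos\varphi+s_2\sin\varphi=t$, and $0/0=0$. Rotations act continuously on $L^2(\mathbb R^2)$. The integrand is at most $\|F_t\|^2$, and $R_t=0$ implies $F_t=0$. Dominated convergence along subsequences gives the continuity.

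For $\pi/2<\varphi<\pi$ we have

$$0<\Phi_0(\varphi)<E|y_k|^2.$$

The first inequality holds because

$$E\big[y_ke^{t(s_1\cos\varphi+s_2\sin\varphi)}\big]=\Lambda(\tau+t\cos\varphi)\Lambda(\tau+t\sin\varphi)$$

does not vanish identically in $t$. The second holds because $e^{\tau(s_1+s_2)}$ is not constant on a set of positive length in any of the above lines.

Thus $\Phi_0$ attains its maximum over $[\pi/2,\pi]$ at an interior point. By (16), the corresponding model minimizes $J$ over the open set $\{b_1b_2<0\}$, with a value strictly between $0$ and $E|y_k|^2$. The true model has $J=0$. Any path leaving this open set meets $\{b_1b_2=0\}$, where $J=E|y_k|^2$. ■

## V. Consistency of the Estimates

The manifold $\mathcal M$ also contains points at which $A$ has eigenvalues on the unit circle. For any $\theta\in\mathcal M$, let $x_k$ be $\sum_{i\ge0}A^iBu_{k-1-i}$ plus an independent Gaussian vector that makes the covariance equal to $I$. Then $X=\sum_{i\ge0}A^iBB_*^T(A_*^T)^i$ is smooth on all of $\mathcal M$, because $A$ is a contraction and $A_*$ is stable. Lemmas 2 and 3 use only the joint Gaussian law of $x_k$ and $v_k^*$. They therefore remain valid on $\mathcal M$, with the rows of $C_t$ orthonormalized.

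Let $\bar f(s)=Ef((s+\zeta)/\sqrt2)$, where $\zeta\sim\mathcal N(0,I)$. Since $\bar f^\sharp(\beta)=f^\sharp(\beta/\sqrt2)$, we have $\mathcal I(\bar f)=\{0\}$. Denote by $V(\theta)$ the criterion (3) for $\bar f$ and $\psi=\|\cdot\|^2$. By (6) and (7),

$$V(\theta)=E\|\bar f(v^*)\|^2-E\big[f(v^*)^Tf(v^{*\prime})K(v,v')\big], \tag{17}$$

where $(v^*,v)$ and $(v^{*\prime},v')$ are independent copies of $(v_k^*,v_k)$.

*Lemma 6:* Assume H1–H4 hold. Then $V$ vanishes at each of its local minimizers on $\mathcal M$.

*Proof:* Normalization is a continuous retraction of $\Theta$ onto $\Theta\cap\mathcal M$ that preserves $V$. So Theorem 1 applies if $A$ is stable.

Otherwise, in an orthonormal basis, $A=\operatorname{diag}(A_1,A_2)$ with $A_1$ stable and $A_2$ orthogonal. The second block rows of $B$ and $X$ vanish. By Lemma 3, the active components of $v_k$ depend only on the first block of the state.

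Complete $[A_1\ B_1]$ to an orthogonal matrix by $m$ rows $[U_1\ U_2]$. Replace the second block row of $[A\ B]$ by $[B'U_1\ \ A'\ \ B'U_2]$, where $[A'\ B']$ has orthonormal rows and is close to $[A_2\ 0]$. The new point lies in $\mathcal M$, and $V$ does not increase, so it is again a local minimizer with the same value.

The matrices $[A'\ B']$ with orthonormal rows form a connected analytic manifold containing a shift register. Controllable pairs are therefore dense in it. For such a pair, $A'A'^T+B'B'^T=I$ makes $A'$ stable. This reduces the claim to the stable case. ■

Let $\mathcal F_j$ be generated by all signals and random numbers preceding block $j$. Gradients are taken along the group action, as in (8).

*Lemma 7:* Assume H1–H4 hold. Then $V$ is smooth, and for some $\lambda\in(0,1)$ and all large $j$,

$$E\|G_j\|^2\le cL_j^2,\qquad E\big\|E[G_j|\mathcal F_j]+\nabla V(\theta_j)\big\|\le c\lambda^{L_j}. \tag{18}$$

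*Proof:* Given $\mathcal F_j$, the vector $(v,v')$ is standard Gaussian. Its derivatives with respect to $\theta$ are Gaussian with standard deviations $O(L_j)$, since $A$ is a contraction. Moreover, $K\le c\exp((\|v\|^2+\|v'\|^2)/6)$ has finite moments of every order below three. The first bound follows from H4 and Hölder's inequality. It is uniform in $\theta$, which also permits differentiation under the expectation.

Given $\mathcal F_j$, let $\mu$ and $R$ be the mean and covariance of the two true internal signals at the ends of the segments. Let $\mathbf M(\theta)$ be the cross-covariance of $(v,v')$ with them. If $\xi$ is the true state at the start of the block, then

$$\|\mu\|\le c\lambda^{L_j}\|\xi\|,\qquad\|R-I\|+\|\mathbf M-\operatorname{diag}(M,M)\|_{C^1(\mathcal M)}\le c\lambda^{L_j}. \tag{19}$$

Let $\zeta\in\mathbb C^n$ have density $\pi^{-n}e^{-\|\zeta\|^2}$, and let $\beta=(\zeta,\bar\zeta)/\sqrt2$. Gaussian integration gives $K(v,v')=E_\zeta\exp(\beta^T(v,v')-\beta^T\beta/2)$. As in (6), it follows that

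$$E[z^Tz'K(v,v')|\mathcal F_j]=E_\zeta F_R(\mu+\mathbf M^T\beta). \tag{20}$$

Here $F_R(a)$ is the integral of $f(s)^Tf(s')$ against $\mathcal N(a,R)$, continued analytically in $a$.

By H4, for $R$ near $I$, each derivative of $F_R(a)$ in $(a,R)$ is bounded by a polynomial in $\|a\|$ times $\exp((\operatorname{Im}a)^TR^{-1}\operatorname{Im}a/2)$. When the operator norms satisfy $\|R^{-1}\|\|\mathbf M\|^2\le3/2$, this exponential in (20) is at most $\exp(3\|\operatorname{Im}\zeta\|^2/4)$. So (20) is smooth in $(\mu,R,\mathbf M)$, with derivatives of polynomial growth in $\mu$. At $(0,I,\operatorname{diag}(M,M))$ it equals the last expectation in (17). Smoothness of $V$ and the second bound now follow from (19). ■

We regard $V$ as a function on $\mathcal G$ through the map $U\mapsto\theta_1U$. This map is open, so Lemma 6 holds on $\mathcal G$. Let $\Delta$ be the Laplacian of the bi-invariant metric. The next lemma is proved in the Appendix.

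*Lemma 8:* Assume H1–H4 hold, and fix $\delta>0$. For all small $T>0$ there is a smooth function $h$ on $\mathcal G$ such that

$$T\Delta h-\nabla V^T\nabla h=-1\ \text{ on }\{V\ge\delta\},\qquad\|h\|_{C^3}\le cT^{-2d-4}.$$

***Theorem 3:*** Assume H1–H4 hold. For every $\theta_1\in\mathcal M$, the estimates $\theta_j=(A_j,B_j,C_j)$ defined by (8) and (9) satisfy $M_j^TM_j\to I$ a.s., where $M_j=M(\theta_j)$. Consequently,

$$\sum_{i\ge0}\big\|M_j^TC_jA_j^iB_j-C_*A_*^iB_*\big\|^2\xrightarrow[j\to\infty]{}0\quad\text{a.s.} \tag{21}$$

If $n=n_*$, then $M_j$ in (21) may be replaced by its orthogonal polar factor $P_j$.

*Proof:* We first show that $\liminf_jV(\theta_j)=0$. Fix $\delta>0$. In epoch $i$, take $h$ from Lemma 8 with $T=2^{-bi}$.

For a step $\omega$, the remainder in the second-order Taylor expansion of $h$ is at most $c\|h\|_{C^3}\min(\|\omega\|^2,\|\omega\|^3)$. For the step in (8), this minimum is at most $c(a_j^2\|G_j\|^2+a_j^{3/2})$. Hence, on $\{V(\theta_j)\ge\delta\}$,

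$$E[h(\theta_{j+1})-h(\theta_j)|\mathcal F_j]\le-a_j+\|h\|_{C^3}\rho_j,$$

where $\rho_j\ge0$ and $E\rho_j\le c(a_j\lambda^{L_j}+a_j^2L_j^2+j^{-1})$ by (18).

Over the epoch, $\sum E\rho_j\le c$ and $\sum a_j\ge c\,2^{i/3}$. Stopping at the first $j$ with $V(\theta_j)<\delta$ gives

$$P\big[V(\theta_j)\ge\delta\text{ throughout epoch }i\big]\le c\,2^{i(b(2d+4)-1/3)}.$$

This is summable by (9). The Borel–Cantelli lemma gives the claim.

Next we exclude late upcrossings. Taylor's formula gives

$$V(\theta_{j+1})-V(\theta_j)\le-a_j\|\nabla V(\theta_j)\|^2+ca_jT_j+r_j+\sqrt{2a_jT_j}\,\nabla V(\theta_j)^T\eta_j, \tag{22}$$

where $r_j=a_j\nabla V(\theta_j)^T(G_j+\nabla V(\theta_j))+ca_j^2\|G_j\|^2$. By (18) and the martingale convergence theorem, $\sum r_j$ converges a.s., and the steps in (8) tend to zero a.s.

Call $\sum a_j$ the duration of a stretch of consecutive indices. By Azuma's maximal inequality, the probability that the last terms of (22) sum to more than $\epsilon$ over some stretch of duration at most one starting at $j$ is at most $\exp(-c\epsilon^2/T_j)$. This is summable in $j$. Thus, a.s., the last three terms of (22) contribute at most $o(1)$ over such stretches.

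By Sard's theorem, there are arbitrarily small $0<\delta_1<\delta_2$ such that $\|\nabla V\|^2\ge c$ on $\{\delta_1\le V\le\delta_2\}$. Split a late upcrossing of $[\delta_1,\delta_2]$ into stretches of duration between $1/2$ and $1$, followed by one shorter stretch. By (22), $V$ decreases over each full stretch and increases by at most $o(1)$ over the last. This is impossible, so there are only finitely many upcrossings. Hence $V(\theta_j)\to0$ a.s.

By compactness and Lemma 2, part 2), applied to $\bar f$, we get $M_j^TM_j\to I$. The sum in (21) is at most $\operatorname{tr}(I-M_j^TM_j)$, the mean-square error of predicting $v_k^*$ from the internal signal of the fixed model $\theta_j$. If $n=n_*$, then $M_j-P_j\to0$, while $\sum_i\|C_jA_j^iB_j\|^2\le n$. ■

***Theorem 4:*** Assume H1–H4 hold and $n=n_*$. Then the estimates (10) satisfy

$$\hat g_i(P_{2^i}\,\cdot)\xrightarrow[i\to\infty]{}f\quad\text{in }L^2(\mathcal N(0,I))\quad\text{a.s.}$$

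*Proof:* Let $g_i=g_{\theta_{2^i}}$, with Hermite coefficients $g_{i,\alpha}$. By (6), the map $f\mapsto g_i(P_{2^i}\,\cdot)$ is a contraction preserving each Hermite degree. By Theorem 3, it tends to the identity on each degree. Hence $g_i(P_{2^i}\,\cdot)\to f$, and the part of $g_i$ of degree above $\log i$ tends to zero.

It remains to bound the errors in the retained coefficients. Gaussian hypercontractivity, $\|h_\alpha\|_{L^4}\le3^{|\alpha|/2}$, gives $E\|zh_\alpha(v)\|^2\le c3^{|\alpha|}$. By (19), the function $E[ze^{\beta^Tv-\beta^T\beta/2}|\mathcal F_j]$ differs from $g_i^\sharp(\beta)$ by at most $c\lambda^{L_j}(1+\|\xi\|)^c$ on the unit polydisc. By Cauchy's estimates, the conditional bias of $zh_\alpha(v)$ is at most $\sqrt{\alpha!}$ times this quantity. Orthogonality of martingale differences now gives

$$E\|\hat g_{i,\alpha}-g_{i,\alpha}\|^2\le c\big(3^{|\alpha|}2^{-i}+\alpha!\,\lambda^{2L_{2^i}}\big).$$

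The sum over all large $i$ and all $|\alpha|\le\log i$ is finite. This completes the proof. ■

## VI. Examples

The following examples use least squares and are computed in closed form.

*Example 1 (input distribution):* Let $s_1,s_2$ be the components of $u_{k-1}$, and let $z_k=\cos\pi(s_1+s_2)$. For Gaussian input, $v_k=s_1-s_2$ is independent of $z_k$ and is a worst possible internal signal. For input uniform on $[-1,1]^2$, the worst value $J=1/2$ is attained by every model using only one input, whereas $v_k=s_1-s_2$ gives

$$J=\frac12-\int_0^2\frac{\sin^2\pi t}{2\pi^2t}\,dt\approx0.42.$$

With $N=n=1$, no continuous descent path leads from this model to the true one.

*Example 2 (orders):* Neither lower bound in H3 can be dropped. Take white Gaussian input.

For $z_k=u_{k-1}/2+u_{k-2}$ we have $N_*=2$. A first-order model with pole $a$ gives

$$J=5/4-(1-a^2)(a+1/2)^2.$$

This has a false minimum in $(-1,-1/2)$.

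Next let $v_k^*=u_{k-1}\in\mathbb R^2$ and $f(s)=(s_1^2-1,\ 2s_2^2-2)^T$, with $N=2$ and $n=1$. Writing $M=(M_1,M_2)$, we have

$$J=10-2M_1^4-8M_2^4,\qquad M_1^2+M_2^2\le1.$$

The point $M=(1,0)$ is a false minimum.

*Example 3 (flat saddles):* Let the input be white Gaussian with $m=2$, and let $N=n=1$. Let $v_k^*$ be the first component of $u_{k-1}$, and let $f(s)=s^3-3s$. Then $Ef(v_k^*)v_k^*=0$, so the correlations used in [1] vanish. For a normalized model with $B=(b_1,b_2)$, we find $J=6(1-b_1^6)$. There is no false minimum, but all derivatives of orders one to five vanish on $\{b_1=0\}$. Arguments based on negative curvature do not apply at these points, while Theorem 3 does.

## VII. Conclusion

For Gaussian inputs with rational spectra, the expected prediction-error criterion of a MIMO Wiener system has no false local minimum among stable and controllable models of sufficient order with a freely fitted nonlinearity. No invertibility, smoothness, or correlation condition is imposed on the true nonlinearity. Within the class of inputs in Theorem 2, the Gaussian assumption is also necessary. Under H4, the result yields a gradient recursion that is strongly consistent from every initial value. Convergence rates, finite-sample criteria, and convergence without dither remain open here.

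## Appendix

*Proof of Lemma 8:* The first step follows the path method of [16]. Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $\{V\le\delta/2\}$ and to zero on $\{V\ge\delta\}$. Let $\pi_T$ be the probability measure with density proportional to $e^{-V/T}$. We claim that, for smooth $\varphi$,

$$\int\varphi^2d\pi_T\le cT^{-2d}\int\big(T\|\nabla\varphi\|^2+\chi\varphi^2\big)d\pi_T. \tag{23}$$

Every connected component of a set $\{V<t\}$ contains a local minimizer, and hence a zero of $V$ by Lemma 6. So every point $U$ is joined to a zero of $V$ by a path in $\{V<V(U)+T\}$.

Take a maximal $T$-separated set $\{U_i\}$ in $\mathcal G$. It has at most $cT^{-d}$ points. The balls $\mathcal B_i$ of radius $3T$ about these points cover $\mathcal G$ with bounded overlap. Following the path from $U_i$ gives a chain of at most $cT^{-d}$ distinct balls, starting with $\mathcal B_i$, with three properties:

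- Consecutive balls share a ball of radius $T$.
- $V\le V(U_i)+cT$ on their union $\mathcal C_i$.
- $\chi=1$ on the last ball.

By the Poincaré inequality on balls, the squared difference between the means of $\varphi$ on consecutive balls is at most $cT^{2-d}$ times the integral of $\|\nabla\varphi\|^2$ over these two balls. Summing along the chain and using the Schwarz inequality gives

$$\int_{\mathcal B_i}\varphi^2\le cT^{-d}\int_{\mathcal C_i}\big(T^2\|\nabla\varphi\|^2+\chi\varphi^2\big).$$

The weight $e^{-V/T}$ is at most $ce^{-V(U_i)/T}$ on $\mathcal B_i$ and at least $c^{-1}e^{-V(U_i)/T}$ on $\mathcal C_i$. Inserting the weight and summing over $i$ proves (23).

By (23) and elliptic regularity, the equation

$$-T\Delta h+\nabla V^T\nabla h+\chi h=1 \tag{24}$$

has a unique smooth solution. It satisfies the required identity on $\{V\ge\delta\}$.

Let $\kappa=\lceil1/T\rceil$. Multiply (24) by $h^{2\kappa-1}$ and integrate with respect to $\pi_T$. This gives

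$$\frac1\kappa\int\big(T\|\nabla(h^\kappa)\|^2+\chi h^{2\kappa}\big)d\pi_T\le\int|h|^{2\kappa-1}d\pi_T.$$

By (23) and Hölder's inequality, $\|h\|_{L^{2\kappa}(\pi_T)}\le cT^{-2d-1}$. The density of $\pi_T$ is at least $e^{-c/T}$, and $(T^{-d}e^{c/T})^{1/(2\kappa)}$ is bounded. Hence the root mean square of $h$ on every ball of radius $T$ is at most $cT^{-2d-1}$.

Rescale such a ball to unit radius. Then (24), multiplied by $T$, is uniformly elliptic, and its coefficients and right-hand side are bounded together with their derivatives, uniformly in $T$. Interior elliptic estimates [18, Chs. 6 and 8] bound the $C^3$ norm on the half ball by a constant times one plus this root mean square. Scaling back costs a factor $T^{-3}$. ■
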